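# The Exact Price of Primal Feasibility in Dual Decomposition Under Bounded Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dual decomposition, the constraints of a subsystem are seen through the solutions of its subproblems. We ask whether an *exactly* feasible point can be computed when each such solution carries an arbitrary error of norm at most $\varepsilon$. Suppose that the feasible set lies in $\mathbb R^n$ and contains a ball of radius $\rho$ with unknown center. For $\varepsilon<\rho/2$, the worst-case number of subproblems needed grows with $n$ at the exact exponential rate
$$\frac12\ln\frac{(\rho-\varepsilon)^2}{\rho(\rho-2\varepsilon)}.$$
For $\varepsilon>\rho/2$, no number suffices. Polynomially many suffice if and only if $\varepsilon=O(\rho\sqrt{\ln n/n})$. We also determine, up to an absolute constant, how close to optimality a feasible point can be brought with a large budget $Q$ of subproblems. The gap is proportional to $\varepsilon\max\{1,\sqrt{n/\ln Q}\}$. The upper bounds come from an accelerated distributed algorithm in which the exponential cost is purely local. The lower bounds hold for all randomized algorithms.

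## I. Introduction

Many tasks in networked control, estimation and learning take the form
$$\text{minimize}\quad f(z)=\sum_{i=1}^m f_i(z)\qquad\text{subject to}\quad z\in\mathcal Y=\bigcap_{i=1}^m\mathcal Y_i. \tag{1}$$
The strongly convex function $f_i:\mathbb R^n\to\mathbb R$ and the closed convex set $\mathcal Y_i$ belong to subsystem (SS) $i$. Dual decomposition solves (1) by sending prices to the SSs and collecting their best responses. Finite solver accuracy and measurement errors distort these responses.

Abeynanda, Weeraddana, Lanel and Fischione [1] studied feasible points under additive and bounded distortions. Their SSs share one constraint set, and their feasible point is the average of the *undistorted* responses. This average is unavailable if only distorted responses are observed. It need not be feasible if the sets differ. This paper determines when, and at what cost, feasibility can be obtained from the distorted responses alone.

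### A. Related Work

For strongly convex objectives, and assuming bounded dual iterates, [1] shows that the best feasible iterate approaches an $O(\sqrt\varepsilon)$ neighborhood of the solution at the rate $O(k^{-1/4})$. Inexact dual methods with bounds on the constraint violation appear in [2], [3]. In [2], feasibility for a predictive control problem is obtained by tightening explicitly given constraints.

The theory of weak oracles [4] produces approximately feasible points. These can be moved inside the set when the center of an interior ball is known. Kerger et al. [5] obtain feasible outputs from approximate separating hyperplanes, but their oracle reports membership without error. Finitely convergent methods [6]–[8] need no known interior point, but they evaluate the projections or constraints exactly. Table I summarizes these requirements.

**Table I. What is used to guarantee exact feasibility**

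| Ref. | Errors allowed in | Exact information used |
|---|---|---|
| [1] | coordination | common set, undistorted responses |
| [2] | subproblem solutions | explicit coupling constraints |
| [5] | gradients and cutting planes | membership |
| [6]–[8] | none | projections or constraint values |
| This paper | every subproblem solution | none |

Lower bounds for erroneous *function values* are given in [9], [10]. The closest geometric precedent is [11], which shows that randomized polynomial-time oracle algorithms can approximate radii of convex bodies only within a factor of order $\sqrt{n/\ln n}$. We borrow from that line of work the idea that small spherical caps escape detection. We know of no earlier determination of the error level at which exact feasibility becomes intractable or impossible.

### B. Our Contribution

Let $\kappa=R/\rho$, where $R$ bounds the distance to the unknown center.

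1. *Exactly feasible points:* For every $\varepsilon<\rho/2$ we give a distributed algorithm that returns a point of $\mathcal Y$ with high probability (Theorem 1). Its number of communication rounds is linear in $\kappa$, and this dependence is optimal (Proposition 1).
2. *The exact exponent:* A lower bound for all algorithms (Theorem 3) matches the exponential rate of our local work throughout $0<\varepsilon<\rho/2$ (Corollary 1).
3. *The size of the neighborhood:* Feasible points approach a neighborhood of optimality at the rate $O(1/N^2)$ in objective value after $N$ iterations, with no assumption on the dual iterates (Theorem 2). The size of this neighborhood is optimal up to an absolute constant (Corollary 2).

### C. Notation

Norms are Euclidean, $B(c,\rho)$ is a closed ball, $P_{\mathcal K}$ is the projection onto $\mathcal K$, and $t_+=\max\{t,0\}$. The solution and the optimal value of (1) are $z^\star$ and $p^\star$. We take $n\ge3$. For $\xi$ uniform on the unit sphere of $\mathbb R^n$, we write
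$$\omega_n(\eta)=\Pr[\xi_1\ge\eta].$$

### D. Organization of the Paper

Section II describes the coordination scheme. Section III gives the error model and the algorithms, which are analyzed in Section IV. Section V proves the lower bounds and combines them with the upper bounds. Section VI concludes, and three proofs are placed in appendices.

## II. Dual Decomposition Applied to (1)

Give SS $i$ a private copy $y_i$ of $z$, and let $y=(y_1,\dots,y_m)$. Let $\Pi$ be the orthogonal projection defined by $(\Pi y)_i=y_i-\frac1m\sum_jy_j$. We consider
$$\text{minimize}\quad F(y)=\sum_iF_i(y_i)\qquad\text{subject to}\quad y_i\in\mathcal X_i,\quad \Pi y+b=0, \tag{2}$$
where each $F_i$ is $\mu$-strongly convex and each $\mathcal X_i$ is nonempty, closed and convex. The choice $F_i=f_i$, $\mathcal X_i=\mathcal Y_i$, $b=0$ gives (1). For a multiplier $\lambda$, the Lagrangian splits into the subproblems
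$$\underset{y_i\in\mathcal X_i}{\text{minimize}}\quad F_i(y_i)+(\Pi\lambda)_i^{\mathsf T}y_i. \tag{3}$$

A central node (CN) updates the multipliers. A *round* consists of local work followed by one exchange of messages. The update below is the accelerated scheme of Nesterov and Tseng [12], [13], with a soft threshold $\tau\ge0$ that absorbs errors.

**Algorithm 1 (Coordination).** Let $\alpha_k=\mu k/2$, $\Gamma_k=\mu k(k+1)/4$ and $\nu^{(0)}=\theta^{(0)}=0$. For $k=1,2,\dots$:

1. The CN sets $\lambda^{(k)}=(\Gamma_{k-1}\theta^{(k-1)}+\alpha_k\nu^{(k-1)})/\Gamma_k$.
2. SS $i$ reports an approximation $\hat y_i^{(k)}$ of the solution $y_i^{(k)}$ of (3) at $\lambda^{(k)}$.
3. The CN sets $d^{(k)}=\Gamma_k^{-1}\sum_{j\le k}\alpha_j(\Pi\hat y^{(j)}+b)$.
4. It sets $\nu_i^{(k)}=\Gamma_k(1-\tau/\|d_i^{(k)}\|)_+\,d_i^{(k)}$, with value zero if $d_i^{(k)}=0$.
5. It sets $\theta^{(k)}=(\Gamma_{k-1}\theta^{(k-1)}+\alpha_k\nu^{(k)})/\Gamma_k$.

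We write $\bar y^{(k)}=\Gamma_k^{-1}\sum_{j\le k}\alpha_jy^{(j)}$ for the averaged solutions.

## III. Inexact Algorithms

**Assumption 1 (Bounded errors).** The set $\mathcal Y_i$ is accessible only through *queries*. A query asks for the minimizer $y$ of $\phi(y)+\lambda^{\mathsf T}y$ over $\mathcal Y_i$, for a chosen $\lambda$, with $\phi=f_i$ or $\phi=\frac12\|\cdot\|^2$. The reply is $y+r$ with $\|r\|\le\varepsilon$. The error may depend on the instance and on the entire past, including all random numbers drawn so far. Computations and messages based on the replies are exact.

A query of the second kind is an inexact projection, whose reply we denote by $\hat P_i(x)$. Remark 1 shows how to avoid such queries.

**Assumption 2 (Slater condition).** We have $B(c,\rho)\subseteq\mathcal Y$ and $\|x_0-c\|\le R$, with $\kappa=R/\rho\ge1$. The quantities $x_0$, $\rho$, $R$ and $\varepsilon>0$ are known, and $c$ is unknown.

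The next assumption is used only for optimality and in Remark 1.

**Assumption 3 (Regular objectives).** Each $\mathcal Y_i$ lies in $B(c,R)$. Each $f_i$ is $\mu$-strongly convex, and is $G$-Lipschitz on $B(c,R)$. Both $\mu$ and $G$ are known.

Let $\varepsilon<\rho/2$, and fix a failure probability $\beta\in(0,1)$. Choose $\gamma>0$ so small that
$$\sigma=(1-3\gamma)\rho-\varepsilon>0,\qquad \eta_\gamma=\frac{(1+2\gamma)\varepsilon}{\sigma}<1. \tag{4}$$
Observe that $\eta_\gamma\to\varepsilon/(\rho-\varepsilon)$ as $\gamma\to0$.

The first routine examines a point $q$ by running dual ascent on the constraint $y=q$. Either the multiplier stays small and $q$ is near $\mathcal Y_i$, or the multiplier grows and gives a separating direction.

**Alg. 2 (Separation at SS $i$, input $q$).** Set $w_0=0$ and $J=\lceil8\kappa/\gamma^2\rceil$. For $j=0,\dots,J-1$:

1. Set $w_{j+1}=w_j+q-\hat P_i(q+w_j)$.
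2. If $\|w_{j+1}\|\ge8\kappa\varepsilon/\gamma$, return $v=w_{j+1}/\|w_{j+1}\|$.

If the loop ends, return "near".

Each SS also keeps an explicit model set $\mathcal X_i$, initially $B(x_0,2R)$. It solves subproblems over the model and checks the solutions by random probes. The check resembles certification by randomized smoothing [14]. The cuts carry a margin, as in over-relaxed projection methods [6].

**Algorithm 3 (Certified projection at SS $i$, input $x$).**

1. Set $y=P_{\mathcal X_i}(x)$, and let $t$ count all executions of this step by SS $i$ so far.
2. Draw $\lceil\ln(2mt^2/\beta)/\omega_n(\eta_\gamma)\rceil$ independent uniform unit vectors $\xi$. Run Algorithm 2 at each point $y+\sigma\xi$.
3. If every run returns "near", return $y$.
4. Otherwise take one returned $v$, intersect $\mathcal X_i$ with $\{z:v^{\mathsf T}(z-y)\le-\gamma\rho\}$, and go to step 1.

The last routine removes the disagreement between the SSs by iterative refinement; compare [15] for linear programs.

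**Algorithm 4 (Feasible point).** Let $K=\lceil8\sqrt m\,\kappa/\gamma\rceil$, $S=\lceil\log_2(\rho/\varepsilon)\rceil$ and $b^{[0]}=0$. For $l=0,\dots,S-1$:

1. Run $K$ iterations of Algorithm 1 with $F_i=\frac12\|\cdot-x_0\|^2$, $\mu=1$, $\tau=0$ and $b=b^{[l]}$. SS $i$ responds with the output of Algorithm 3 at $x_0-(\Pi\lambda^{(k)})_i$.
2. Set $y^{[l]}=\bar y^{(K)}$ and $b^{[l+1]}=2(\Pi y^{[l]}+b^{[l]})$.

Set $\tilde y=\sum_l2^{-l}y^{[l]}\big/\sum_l2^{-l}$, and return $\tilde z=\frac1m\sum_i\tilde y_i$.

## IV. Convergence Analysis

### A. Key Lemmas

We first record standard estimates for spherical caps.

**Lemma 1.** For $0\le\eta\le1$,
$$\frac{(1-\eta^2)^{(n-1)/2}}{4+8\eta\sqrt n}\le\omega_n(\eta)\le\frac12(1-\eta^2)^{(n-1)/2}.$$

*Proof:* See Appendix A. ∎

Acceleration in the dual domain survives both errors and constraints that are added during the run.

**Lemma 2.** In Algorithm 1, suppose that $\|(\Pi\hat y^{(k)}-\Pi y^{(k)})_i\|\le\tau$ for all $i$ and $k$. Allow the sets $\mathcal X_i$ to shrink adaptively, with $y^{(k)}$ solving (3) for the sets $\mathcal X_i^{(k)}$ in force at the end of iteration $k$. Then
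$$F(\bar y^{(k)})+\frac{\Gamma_k}2\sum_i\big(\|d_i^{(k)}\|-\tau\big)_+^2\le F(y)$$
for every $y\in\prod_i\mathcal X_i^{(k)}$ with $\Pi y+b=0$.

*Proof:* See Appendix B. ∎

The next lemma loses essentially one $\varepsilon$ in each of its two outcomes. This is what makes the exponent exact.

**Lemma 3.** Suppose Assumptions 1 and 2 hold and $\|q-c\|\le4R$.

1. If Algorithm 2 returns "near", then $\operatorname{dist}(q,\mathcal Y_i)\le(1+\gamma)\varepsilon$.
2. If it returns $v$, then $v^{\mathsf T}(c-q)\le\varepsilon-(1-\gamma)\rho$.

*Proof:* In the first case, $q$ differs from the average of the $J$ replies by $w_J/J$, whose norm is at most $\gamma\varepsilon$. By convexity, that average is within $\varepsilon$ of $\mathcal Y_i$.

In the second case, let $x=q+w_j$ be the last query and $\delta=\operatorname{dist}(x,\mathcal Y_i)$. Then $\delta\ge\|w_{j+1}\|-\varepsilon>0$. Also $\delta\ge\|w_j\|-\varepsilon$, because the threshold is crossed for the first time. The outer normal $u=(x-P_{\mathcal Y_i}(x))/\delta$ and the point $c+\rho u\in\mathcal Y_i$ satisfy
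$$u^{\mathsf T}c+\rho\le u^{\mathsf T}x-\delta\le u^{\mathsf T}q+\varepsilon.$$
Since $\|w_{j+1}-\delta u\|\le\varepsilon$, we have $\|v-u\|\le2\varepsilon/\|w_{j+1}\|\le\gamma/(4\kappa)$. Replacing $u$ by $v$ therefore changes $u^{\mathsf T}(c-q)$ by at most $\gamma\rho$. ∎

**Lemma 4.** Under Assumptions 1 and 2, Algorithm 3 has the following properties.

1. The model $\mathcal X_i$ always contains $B(c,\gamma\rho)$.
2. A call at $x$ makes at most $(4R^2+8R\|x-x_0\|)/(\gamma\rho)^2$ cuts.
3. With probability at least $1-\beta$, every point $y$ ever returned by any SS $i$ satisfies $B(y,\gamma\varepsilon)\subseteq\mathcal Y_i$.

*Proof:* 1) The initial model contains this ball. Each probe $q=y+\sigma\xi$ has $\|q-c\|\le4R$. By Lemma 3, a returned $v$ satisfies
$$v^{\mathsf T}(c-y)\le\sigma+\varepsilon-(1-\gamma)\rho=-2\gamma\rho.$$
Hence the cut retains the ball.

2\) Consecutive candidates $y,y'$ are projections of $x$ onto nested sets, and $\|y'-y\|\ge\gamma\rho$. Thus $\|y'-x\|^2\ge\|y-x\|^2+(\gamma\rho)^2$. On $B(x_0,2R)$, the function $\|\cdot-x\|^2$ varies by at most $4R^2+8R\|x-x_0\|$.

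3\) Suppose a candidate $y$ has $B(y,\gamma\varepsilon)\not\subseteq\mathcal Y_i$. Then some unit vector $u$ satisfies $\sup_{z\in\mathcal Y_i}u^{\mathsf T}(z-y)<\gamma\varepsilon$. This vector is determined before the probes are drawn.

If $u^{\mathsf T}\xi\ge\eta_\gamma$, then $\operatorname{dist}(y+\sigma\xi,\mathcal Y_i)>(1+\gamma)\varepsilon$. Such a probe forces a cut, whatever the errors are. So the candidate is accepted with conditional probability at most $\beta/(2mt^2)$. Summing over $i$ and $t$ proves the claim. ∎

### B. Case 1: Feasible Points Under Assumptions 1 and 2

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\gamma$ satisfies (4). With probability at least $1-\beta$, Algorithm 4 returns
$$\tilde z\in\mathcal Y\cap B(x_0,2R).$$
It uses $KS=O(\gamma^{-1}\sqrt m\,\kappa\ln(\rho/\varepsilon))$ rounds. The number of queries of each SS is
$$O\!\left(\frac{m^{3/2}\kappa^5S}{\gamma^6}\ln\frac{m\kappa S}{\gamma\beta}\right)\cdot\frac1{\omega_n(\eta_\gamma)}. \tag{5}$$

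*Proof:* We show by induction that $\|b^{[l]}\|\le\gamma\rho$. Note that $\Pi b^{[l]}=b^{[l]}$. By Lemma 4, the point with blocks $c-b_i^{[l]}$ is feasible for (2) throughout stage $l$. Its objective value is at most $2mR^2$. The responses are exact solutions of (3) over the current models. Since $F\ge0$, Lemma 2 gives
$$\Gamma_k\|d^{(k)}\|^2\le4mR^2. \tag{6}$$
At $k=K$, this yields $\|\Pi y^{[l]}+b^{[l]}\|\le4\sqrt mR/K\le\gamma\rho/2$, which completes the induction.

The recursion for $b^{[l]}$ telescopes to $\sum_l2^{-l}\Pi y^{[l]}=2^{-S}b^{[S]}$. Therefore
$$\|\tilde y_i-\tilde z\|\le2^{-S}\gamma\rho\le\gamma\varepsilon\qquad\text{for every }i.$$
Each $\tilde y_i$ is a convex combination of points returned by SS $i$. On the event in part 3 of Lemma 4, we get $\tilde z\in B(\tilde y_i,\gamma\varepsilon)\subseteq\mathcal Y_i$. All returned points lie in $B(x_0,2R)$, and hence so does $\tilde z$.

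It remains to count queries. By (6), $\|\nu^{(k)}\|\le2RK\sqrt m$. The same bound holds for $\lambda^{(k)}$, which is a convex combination of the $\nu^{(j)}$. By Lemma 4, each of the $KS$ calls at an SS examines $O(m\kappa^3/\gamma^3)$ candidates. Each probe costs $O(\kappa/\gamma^2)$ queries, and (5) follows. ∎

### C. Case 2: Optimality of the Feasible Points Under Assumptions 1–3

**Theorem 2.** Suppose Assumptions 1–3 hold. Let $0<\eta\le1/2$ and $N\ge1$ satisfy
$$\rho':=\frac{3\varepsilon}\eta+\frac{32mG\kappa}{\mu N^2}\le\rho.$$
Run $N$ iterations of Algorithm 1 on (1) with $\tau=2\varepsilon$, and set
$$x'=\frac1{m\Gamma_N}\sum_i\sum_{k\le N}\alpha_k\hat y_i^{(k)}.$$
Then run Algorithm 4 with $\gamma=1/12$ and with $(x',\rho',4\kappa\rho')$ in place of $(x_0,\rho,R)$. With probability at least $1-\beta$, the output $\tilde z$ lies in $\mathcal Y$ and satisfies
$$\frac{f(\tilde z)-p^\star}m\le\frac{27G\kappa\varepsilon}\eta+\frac{288\,mG^2\kappa^2}{\mu N^2},\qquad \|\tilde z-z^\star\|^2\le\frac{18G\kappa\rho'}\mu.$$
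The second phase costs at most (5), with $S=\lceil\log_2(\rho'/\varepsilon)\rceil$ and with $\eta$ in place of $\eta_\gamma$.

*Proof:* Each block of $\Pi\hat y^{(k)}-\Pi y^{(k)}$ has norm at most $2\varepsilon$. Write $\bar y=\bar y^{(N)}$ and $\Delta=\max_i(\|d_i^{(N)}\|-2\varepsilon)_+$. Lemma 2 gives
$$F(\bar y)+\tfrac12\Gamma_N\Delta^2\le p^\star. \tag{7}$$
Also, $\|\bar y_i-x'\|\le\delta:=\Delta+3\varepsilon$. For every $i$,
$$z:=\frac{\rho x'+\delta c}{\rho+\delta}=\frac{\rho\bar y_i+\delta\big(c+\rho(x'-\bar y_i)/\delta\big)}{\rho+\delta}$$
is a convex combination of two points of $\mathcal Y_i$. Thus $z\in\mathcal Y$, and $\|z-\bar y_i\|\le\delta(R+\rho)/\rho\le2\kappa\delta$.

It follows that $p^\star\le F(\bar y)+2mG\kappa\delta$, so (7) yields $\Gamma_N\Delta^2\le4mG\kappa(\Delta+3\varepsilon)$. Hence $\Delta\le\max\{3\varepsilon,8mG\kappa/\Gamma_N\}$, and therefore $\delta\le\rho'$.

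Let $c'=z+(\rho'/\rho)(c-z)$. By convexity $B(c',\rho')\subseteq\mathcal Y$, and
$$\|c'-x'\|\le\kappa\rho'+2\kappa\delta+\delta\le4\kappa\rho'.$$
Since $\varepsilon\le\rho'/6$, we have $\eta_\gamma\le2\varepsilon/\rho'\le\eta$ for the new parameters. Theorem 1 now gives a feasible $\tilde z$ with $\|\tilde z-\bar y_i\|\le9\kappa\rho'$ for all $i$. Together with (7), this shows $f(\tilde z)\le p^\star+9mG\kappa\rho'$. The distance bound follows from the $m\mu$-strong convexity of $f$. ∎

In the limit of large $N$, the point $x'$ is within $6\varepsilon$ of every $\mathcal Y_i$, in any dimension. The dimension enters only through the demand for exact feasibility.

**Remark 1 (Price responses alone).** Under Assumption 3, Algorithm 2 can be replaced by an iteration of Gilbert's type [16] that uses only $\phi=f_i$. Start from $w_0=0$. Choose a unit vector $v$ with $w_j=\|w_j\|v$, and let $\hat y$ be the reply to $\lambda=-2G\kappa v/\gamma$. Since $f_i$ varies by at most $2GR$ on $\mathcal Y_i$,
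$$v^{\mathsf T}c+\rho\le v^{\mathsf T}\hat y+\varepsilon+\gamma\rho.$$
If $v^{\mathsf T}\hat y\le v^{\mathsf T}q$, return $v$, which satisfies part 2 of Lemma 3. Otherwise set $w_{j+1}=w_j+q-\hat y$, so that $\|w_{j+1}\|^2\le\|w_j\|^2+36R^2$. After $J=\lceil(6R/(\gamma\varepsilon))^2\rceil$ steps we have $\|w_J\|/J\le\gamma\varepsilon$, which gives part 1. Thus Theorem 1 holds with an additional factor $O((R/\varepsilon)^2)$ in (5).

## V. Lower Bounds and the Exact Exponent

### A. Limits of All Algorithms

**Theorem 3.** Let $0<\varepsilon<\rho$, and consider any randomized algorithm that makes at most $Q$ queries in total. Each statement below holds for some instance and errors that satisfy Assumptions 1–3.

1. Let $0<\eta\le1$ and $\eta<\varepsilon/(\rho-\varepsilon)$. There are $m$ and $\kappa$, depending only on $\eta$ and $\varepsilon/\rho$, such that for $n\ge m+3$ the output is feasible with probability at most
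$$\tfrac12+Q\,\omega_{n-m}(\eta).$$
2. For any $m$ and any $\kappa\ge3$, the output is feasible with probability at most
$$\tfrac12+2Q\,\omega_n\big(\varepsilon/(\rho+\varepsilon)\big).$$
3. Let $m\ge1$, $\kappa\ge6$, $n\ge4$, $0<\eta\le1$ and $\mu\le G/(4R)$. The output is feasible and has objective gap at most $mG\kappa\varepsilon/(13\eta)$ with probability at most
$$\tfrac12+Q\,\omega_{n-1}(\eta).$$

In parts 2 and 3, all SSs have the same constraint set, as in [1].

*Proof:* We take $x_0=0$ and fixed quadratic objectives whose Hessians are multiples of the identity. Every query is then a projection.

We fix *reference sets* $\mathcal K_i$ and draw the true sets $\mathcal Y_i$ at random. A query $x$ is called *revealing* if $\|P_{\mathcal K_i}(x)-P_{\mathcal Y_i}(x)\|>\varepsilon$. A revealing query is answered exactly. Any other query is answered by $P_{\mathcal K_i}(x)$.

Fix the random numbers of the algorithm, and run it on the reference sets. Its queries and its output $z^\circ$ are independent of the true sets. Unless one of these queries is revealing, the actual run also returns $z^\circ$. It thus suffices to show that $z^\circ$ succeeds with probability at most $1/2$, and to bound the probability that a fixed query is revealing. Averaging then yields one hard instance.

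The true sets are built by removing a cap and shifting what remains. For a closed convex set $\mathcal C$, we have $x-P_{\mathcal C+a}(x)=(I-P_{\mathcal C})(x-a)$, and $I-P_{\mathcal C}$ is nonexpansive. Hence, for a unit vector $u$,
$$P_{\mathcal C}(x)=P_{\mathcal K}(x)\quad\Longrightarrow\quad\|P_{\mathcal C-\varepsilon u}(x)-P_{\mathcal K}(x)\|\le\varepsilon. \tag{8}$$
The premise holds in particular when $P_{\mathcal K}(x)\in\mathcal C\subseteq\mathcal K$.

*Part 1.* Put $\rho_0=\rho-\varepsilon$. Choose $\delta\in(0,1]$ such that $s:=(1+2\delta)\rho_0<\varepsilon/\eta$. Set
$$H=\frac{3\rho}\eta,\qquad T=\Big\lceil\frac H{\delta\rho_0}\Big\rceil,\qquad m=2T^2,\qquad R_0=\frac{\sqrt{2T}\,H}\delta+2\rho.$$
Arrange the SSs in groups $h=1,\dots,2T$, each with members $j=1,\dots,T$. Write $z=(y,\ell)\in\mathbb R^{n-m}\times\mathbb R^m$, and define
$$t_{hj}(\ell)=s+\delta\Big(\ell_{hj}-\frac1T\sum_{j'}\ell_{hj'}\Big),\qquad \mathcal K_{hj}=\{z\in B(0,R_0):\|y\|\le t_{hj}(\ell)\}.$$
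Each $t_{hj}$ is affine and $\delta$-Lipschitz.

For each group, draw independently a uniform member $j_h$ and a uniform unit vector $u_h\in\mathbb R^{n-m}$. The true sets are
$$\mathcal Y_{hj}=\begin{cases}\mathcal K_{hj}+B(0,\varepsilon),&j\ne j_h,\\[2pt] \{z\in\mathcal K_{hj}:u_h^{\mathsf T}y\le\eta\,t_{hj}(\ell)\}-(\varepsilon u_h,0),&j=j_h.\end{cases}$$

To verify the Slater condition, let $c=(0,\ell^\star)$, where $\ell^\star_{hj}=H/\delta$ if $j=j_h$ and $\ell^\star_{hj}=0$ otherwise. Then $\|c\|=R_0-2\rho$.

- For $j\ne j_h$, we have $t_{hj}(\ell^\star)=s-H/T\ge(1+\delta)\rho_0$. Thus $B(c,\rho_0)\subseteq\mathcal K_{hj}$, and so $B(c,\rho)\subseteq\mathcal Y_{hj}$.
- For $j=j_h$, we have $t_{hj}\ge H-\rho\ge2\rho/\eta$ on $B(c,\rho)$, while $\|y+\varepsilon u_h\|\le2\rho$ there. Again $B(c,\rho)\subseteq\mathcal Y_{hj}$.

The assumptions therefore hold with $R=2R_0$.

A query to a member $j\ne j_h$ is never revealing, since enlarging a set by $B(0,\varepsilon)$ moves projections by at most $\varepsilon$. By (8), a query to $j_h$ is revealing only if its reference reply $(y,\ell)$ has $u_h^{\mathsf T}y>\eta\|y\|$. This has probability at most $\omega_{n-m}(\eta)$.

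Now write $z^\circ=(y^\circ,\ell^\circ)$. The values $t_{hj}(\ell^\circ)$ average to $s$ in each group, so each group has a member $j$ with $t_{hj}(\ell^\circ)\le s$. With probability at least $1/(2T)$, this member is $j_h$ and $u_h^{\mathsf T}y^\circ\ge0$. In that case $z^\circ$ is infeasible, because feasibility would require
$$u_h^{\mathsf T}y^\circ+\varepsilon\le\eta s<\varepsilon.$$
The groups are independent, so $z^\circ$ is feasible with probability at most $(1-\frac1{2T})^{2T}<\frac12$.

*Part 2.* Let $\eta=\varepsilon/(\rho+\varepsilon)$, $s=(1+\eta)\rho$ and $\mathcal K=B(0,s)$. For a uniform unit vector $u$, set
$$\mathcal C=\operatorname{conv}\big(\{z\in\mathcal K:u^{\mathsf T}z\le\eta s\}\cup B(-\rho u,\rho)\big),\qquad \mathcal Y=\mathcal C-\varepsilon u.$$
The assumptions hold with $c=-(\rho+\varepsilon)u$ and any $R\ge3\rho$.

Suppose that $|u^{\mathsf T}x|\le\eta\|x\|$. Then $P_{\mathcal K}(x)\in\mathcal C$, and $x^{\mathsf T}z\le s\|x\|$ for all $z\in\mathcal C$. Hence $P_{\mathcal C}(x)=P_{\mathcal K}(x)$. By (8), a fixed query is revealing with probability at most $2\omega_n(\eta)$.

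Finally, $\eta s=(1-\eta^2)\varepsilon<\varepsilon$. Every $z\in\mathcal Y$ therefore has $u^{\mathsf T}z<0$, and $z^\circ$ satisfies this with probability at most $1/2$.

*Part 3.* Let $k=\kappa/6$ and $z=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. For a uniform unit vector $u\in\mathbb R^{n-1}$, set
$$\mathcal K=\{z:k\|y\|\le t\le4k\rho\},\qquad \mathcal Y=\{z\in\mathcal K:k\,u^{\mathsf T}y\le\eta t\}-(\varepsilon u,0).$$
With $c=(-(\rho+\varepsilon)u,\,3k\rho)$, we have $B(c,\rho)\subseteq\mathcal Y\subseteq B(c,R)$ and $\|c\|\le R$. Take $f_i(z)=\frac G2t+\frac\mu2\|z\|^2$, which is $G$-Lipschitz on $B(0,2R)$.

As in part 1, a fixed query is revealing with probability at most $\omega_{n-1}(\eta)$. The feasible point $(-\varepsilon u,0)$ shows that $p^\star/m\le\mu\varepsilon^2/2\le G\varepsilon/48$.

With probability at least $1/2$, we have $u^{\mathsf T}y^\circ\ge0$. Feasibility of $z^\circ$ then forces $t^\circ\ge k\varepsilon/\eta$, and so
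$$\frac{f(z^\circ)-p^\star}m\ge\frac{G\kappa\varepsilon}{12\eta}-\frac{G\varepsilon}{48}>\frac{G\kappa\varepsilon}{13\eta}.\qquad∎$$

The number of rounds in Theorem 1 has the right dependence on $\kappa$.

**Proposition 1.** There is an absolute constant $C$ with the following property. Let $m=2$, $\kappa\ge16$ and $n\ge C\kappa^3\ln(Q\kappa)$. An algorithm that makes at most $Q$ queries, and finds a feasible point with probability at least $2/3$ on every instance, needs at least $\lfloor\kappa/8\rfloor$ rounds. This holds even with exact replies.

*Proof:* See Appendix C. ∎

### B. Matching the Bounds

Let $a=\varepsilon/\rho$. Define $Q^\star=Q^\star(n,m,\kappa,a)$ as the least number of queries with which some algorithm returns a feasible point with probability at least $2/3$, on every instance satisfying Assumptions 1 and 2.

**Corollary 1 (The cost of feasibility).**

1. For fixed $0<a<1/2$,
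$$\sup_{m,\kappa}\ \liminf_{n\to\infty}\frac{\ln Q^\star}n=\sup_{m,\kappa}\ \limsup_{n\to\infty}\frac{\ln Q^\star}n=\frac12\ln\frac{(1-a)^2}{1-2a}.$$
2. For $1/2<a<1$, there are $m$ and $\kappa$ such that $Q^\star=\infty$ for all large $n$.
3. Fix any $m$ and $\kappa\ge3$, and let $a\to0$ as $n\to\infty$. If $a=O(n^{-1/2})$, then $Q^\star=O(\ln n\,\ln\ln n)$. If $na^2\ge\ln n$, then
$$\ln Q^\star=(1+o(1))\,na^2/2.$$

*Proof:* For part 1, apply Lemma 1 to Theorem 1 with $\gamma\to0$, and to part 1 of Theorem 3 with $\eta\uparrow a/(1-a)$. Both rates tend to $-\frac12\ln(1-a^2/(1-a)^2)$, which is the stated value. For part 2, take $\eta=1$ in part 1 of Theorem 3, so that the cap has measure zero.

For the first claim of part 3, run Algorithm 4 with an error bound equal to a constant multiple of $\rho/\sqrt n$. Then $\omega_n(\eta_\gamma)$ is bounded below and $S=O(\ln n)$. For the second claim, Theorem 1 gives $\ln Q^\star\le(1+O(\gamma)+o(1))na^2/2$ for each small fixed $\gamma$. Part 2 of Theorem 3 gives the matching lower bound. ∎

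**Corollary 2 (The size of the neighborhood).** There is an absolute constant $C$ with the following property. Let $n\ge4$, $\kappa\ge6$ and $\mu\le G/(4R)$. Suppose that
$$Q\ge\Big(\frac{m\kappa G\ln n}{\mu\varepsilon}\Big)^C,\qquad C\varepsilon\max\Big\{1,\sqrt{\frac n{\ln Q}}\Big\}\le\rho.$$
Under Assumptions 1–3, the smallest gap $(f(\tilde z)-p^\star)/m$ that can be guaranteed for a feasible output, with $Q$ queries and probability $2/3$, is
$$\Theta\Big(G\kappa\,\varepsilon\max\Big\{1,\sqrt{\frac n{\ln Q}}\Big\}\Big).$$

*Proof:* In Theorem 2, take $\eta=\min\{1/2,\sqrt{\ln Q/(2n)}\}$ and $N=\lceil\sqrt{mG\kappa/(\mu\varepsilon)}\rceil$. Then $\rho'\le19\varepsilon/\eta\le\rho$ and $S=O(\ln n)$. Lemma 1 gives $1/\omega_n(\eta)=O(Q^{1/3}\sqrt{\ln Q})$, so the budget is respected.

In part 3 of Theorem 3, take $\eta=\min\{1,\sqrt{2\ln(4Q)/(n-2)}\}$. By Lemma 1, the probability there is at most $5/8$. ∎

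## VI. Conclusion

Bounded errors affect approximate and exact feasibility very differently. A constraint violation of order $\varepsilon$ can be reached at a cost independent of the dimension. Removing it costs $\big((\rho-\varepsilon)^2/(\rho(\rho-2\varepsilon))\big)^{n/2}$ subproblems in the worst case, to exponential order. With a polynomial budget, it also enlarges the neighborhood of optimality by a factor of order $\sqrt{n/\ln n}$.

Two questions remain open here. The polynomial factor in (5) has not been optimized. For a single common constraint set and a fixed ratio $\varepsilon/\rho$, we locate the cap parameter only between $\varepsilon/(\rho+\varepsilon)$ and $\varepsilon/(\rho-\varepsilon)$. These agree to first order as the ratio tends to zero.

## Appendix A: Proof of Lemma 1

The density of $\xi_1$ is $c_n(1-t^2)^{(n-3)/2}$, with $c_n\le\sqrt n/2$. The substitution $t^2=\eta^2+(1-\eta^2)s^2$ gives
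$$\omega_n(\eta)=(1-\eta^2)^{(n-1)/2}\int_0^1c_n(1-s^2)^{(n-3)/2}\,\frac st\,ds,$$
where $s\le t\le s+\eta$. The upper bound follows from $s/t\le1$. The range $s\ge1/(2\sqrt n)$ has mass at least $1/4$, and on it $s/t\ge1/(1+2\eta\sqrt n)$. This gives the lower bound. ∎

## Appendix B: Proof of Lemma 2

Let $g_k$ be the dual function of (2) for the sets $\mathcal X_i^{(k)}$. It is concave with a $1/\mu$-Lipschitz gradient [12]. Its tangent at $\lambda^{(k)}$ is $\ell_k(\nu)=F(y^{(k)})+\nu^{\mathsf T}(\Pi y^{(k)}+b)$. Since the sets shrink,
$$g_{k-1}\le g_k\le\ell_k,\qquad g_k(\nu)\ge\ell_k(\nu)-\frac1{2\mu}\|\nu-\lambda^{(k)}\|^2.$$
Define
$$\Psi_k(\nu)=\sum_{j\le k}\alpha_j\Big[F(y^{(j)})+\nu^{\mathsf T}(\Pi\hat y^{(j)}+b)-\tau\sum_i\|\nu_i\|\Big]-\frac12\|\nu\|^2.$$
By the bound on the errors, the $j$th bracket is at most $\ell_j(\nu)$. The function $\Psi_k$ is $1$-strongly concave. Its maximizer is $\nu^{(k)}$, and its maximum is
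$$\Psi_k^\star=\sum_{j\le k}\alpha_jF(y^{(j)})+\frac{\Gamma_k^2}2\sum_i\big(\|d_i^{(k)}\|-\tau\big)_+^2.$$

We claim that $\Psi_k^\star\le\Gamma_kg_k(\theta^{(k)})$. We have $\Psi_0^\star=\Gamma_0=0$, and by induction
$$\begin{aligned}\Psi_k^\star&\le\Psi_{k-1}^\star-\tfrac12\|\nu^{(k)}-\nu^{(k-1)}\|^2+\alpha_k\ell_k(\nu^{(k)})\\ &\le\Gamma_{k-1}\ell_k(\theta^{(k-1)})+\alpha_k\ell_k(\nu^{(k)})-\tfrac12\|\nu^{(k)}-\nu^{(k-1)}\|^2\\ &=\Gamma_k\Big[\ell_k(\theta^{(k)})-\frac{\Gamma_k}{2\alpha_k^2}\|\theta^{(k)}-\lambda^{(k)}\|^2\Big]\le\Gamma_kg_k(\theta^{(k)}).\end{aligned}$$
The last step uses $\Gamma_k/\alpha_k^2\ge1/\mu$. Weak duality gives $g_k(\theta^{(k)})\le F(y)$ for every feasible $y$. Dividing by $\Gamma_k$ and using the convexity of $F$ proves the lemma. ∎

## Appendix C: Proof of Proposition 1

We adapt the chain constructions of [17], [18]. Let $T=\lfloor\kappa/8\rfloor$, scale so that $\rho=1/(8\sqrt T)$, and take $x_0=0$ and $f_i=\frac12\|\cdot\|^2$. Draw a uniform orthonormal system $u_1,\dots,u_T$, and write $z_j=u_j^{\mathsf T}z$.

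Constraint 1 is $z_1\ge1$. For $2\le j\le T$, constraint $j$ is $z_j\ge z_{j-1}-1/(4T)$. Let $\mathcal A_1$ and $\mathcal A_2$ be defined by the odd and the even constraints, respectively, and set
$$\mathcal Y_i=(\mathcal A_i+B(0,\rho))\cap B(0,2\sqrt T).$$
Assumption 2 holds with $c=\sum_ju_j$.

Within each $\mathcal A_i$, the constraint normals are orthogonal and have norm at most $\sqrt2$. At a point of $\mathcal Y$, the vector of constraint violations therefore has norm at most $2\rho$, and its entries sum to at most $1/4$. Hence every $z\in\mathcal Y$ has $z_T\ge1/2$.

Fix the random numbers of the algorithm. Simulate $T-1$ rounds, answering in round $t$ as if only constraints $1,\dots,t$ were present. By induction, the information of SS $i$ during round $t$ depends only on $u_1,\dots,u_{t'}$. Here $t'=t$ if this SS owns constraint $t$, and $t'=t-1$ otherwise. Its omitted constraints involve only vectors $u_j$ with $j>t'$.

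Let $p$ be a simulated reply, and let $q$ be its projection onto the truncated $\mathcal A_i$. Then $\|q\|\le3\sqrt T$. If $|q_j|\le1/(8T)$ for all $j>t'$, then $q\in\mathcal A_i$. In that case $p\in\mathcal Y_i$, so $p$ is the true projection.

Conditionally on $u_1,\dots,u_{t'}$, each later $u_j$ is uniform on the unit sphere of their orthogonal complement. By Lemma 1, each of the above inequalities fails with probability at most
$$\zeta=\exp\Big(-\frac{n-T-1}{1152\,T^3}\Big).$$
The simulated output depends only on $u_1,\dots,u_{T-1}$. It has both $\|z\|\le2\sqrt T$ and $z_T\ge1/2$ with probability at most $\zeta$. So the algorithm succeeds with probability at most $(QT+1)\zeta$, which is below $2/3$ for large $C$. ∎
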